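# Dimension-Free RMS Bounds for Training-Data Error Estimation in the Heteroskedastic Gaussian Model with Independent Genes or Known Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that, in two heteroskedastic Gaussian models, the actual error of a classifier can be estimated from its own training sample with an RMS bound that involves neither the number of genes nor the stability of the design procedure. The classes are equally likely, each contributes $n$ sample points, and the Bayes error is bounded away from zero. Suppose that there are $p$ independent genes with unknown means and variances, and that the classifier uses one gene, selected by an arbitrary known procedure. The best achievable RMS, in the worst case over procedures, then has exact order $\min\{\sqrt{\log(2p)/n},\,n^{-1/6}\}$. An explicit estimator attains $n^{-1/6}$. It also attains $O((k/n)^{1/6})$ for any classifier on $k$ genes, provided that the selection does not depend on the units of measurement. For known and possibly distinct covariance matrices, a second estimator attains $O(n^{-1/8})$ for every translation-equivariant classification rule. With unknown correlations, no dimension-free bound tending to zero is possible, even for single-gene linear discriminant analysis.

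*Key words:* Error Estimation, Feature Selection, Selection Bias, Minimax RMS, Heteroskedasticity, Sample Size, Genomics.

## 1 Introduction

A reported error rate carries information only if its accuracy is known. A test set of $m$ points guarantees an RMS of at most $1/(2\sqrt m)$, however the classifier was found and however many features were examined. When the whole sample is needed for design, that guarantee is lost. We ask whether a Gaussian model can restore a guarantee with the same two properties.

The classical theory treats a specified classification rule, usually linear discriminant analysis (LDA), on specified features [1–3]. Zollanvari, Braga-Neto and Dougherty [4] computed the exact RMS of resubstitution and leave-one-out for univariate LDA with unequal variances, and converted it into sample-size requirements. Their application, however, concerns genes that survived a $t$-test, a normality test and an $F$-test on the training sample itself. Formulas for a fixed gene do not cover such screening, which can bias error estimates severely [5]. The same authors proposed the multivariate model with known and distinct covariances as the next case to study.

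Guarantees for general rules usually require bounded complexity [6], stability [7], or limited use of information about the sample [8]. For an arbitrary choice of one gene among $p$, the resulting bound has order $\sqrt{\log p/n}$. Some assumption is unavoidable, since there are successful learning rules whose error cannot be estimated uniformly from the training sample [9]. Related limits hold for black-box tests of the expected error [10]. Wild refitting [11] bounds the error of black-box least-squares predictors from above.

The closest work concerns estimation after selection [12], and in particular conditional selective inference [13,14]. That theory gives valid tests under any specified selection procedure. Validity does not imply accuracy, however, and the associated intervals can have infinite expected length [15].

Here we use a lower bound on the Bayes error in place of a bound on the number of genes. With independent genes, this makes the cost of selecting one gene stop growing once $\log p$ reaches order $n^{2/3}$, and we determine that cost up to constants. With known covariances, it gives a dimension-free bound for all translation-equivariant rules, including nonlinear rules that use every gene. The results hold at each fixed sample size and use no additional data, labeled or unlabeled. We know of no earlier bounds of either kind.

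Section 2 defines the model and Section 3 the performance criterion. Sections 4 and 5 give upper and lower bounds for independent genes, and Section 6 treats correlated genes. Section 7 draws the consequences for sample size. All proofs are collected in the Appendix.

## 2 Classification Rules and Error Estimation

The populations are $\Pi_i=N(\mu_i,\Sigma_i)$, $i=0,1$, in $R^p$, with positive definite covariance matrices. We call the coordinates *genes*. The sample $S$ consists of $n\ge16$ independent points from each population. A classification rule is a measurable map from $S$ to a classifier $\psi_S:R^p\to\{0,1\}$. Its actual error is

$$\epsilon=\tfrac12\Pi_0(\psi_S=1)+\tfrac12\Pi_1(\psi_S=0).\tag{1}$$

An error estimator $\hat\epsilon$ is a possibly randomized function of $S$. Like cross-validation, it may run the rule on modified samples.

A *$k$-gene rule* selects at most $k$ genes and outputs a classifier that reads only those coordinates. Both steps may use the whole sample in any way. The selection is *unit-free* if the selected set does not change when the $2n$ values of any one gene undergo a common increasing affine transformation. A rule is *translation-equivariant* if $\psi_{S+c}(x+c)=\psi_S(x)$ for all $c\in R^p$.

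We measure class separation by the Bhattacharyya distance $b=-\log\int\sqrt{d\Pi_0\,d\Pi_1}$. It is additive over independent genes and satisfies

$$b\ge\tfrac14(\mu_0-\mu_1)^T(\Sigma_0+\Sigma_1)^{-1}(\mu_0-\mu_1),\qquad \epsilon_{bay}\le\tfrac12e^{-b},\tag{2}$$

where $\epsilon_{bay}$ is the Bayes error using all $p$ genes. Thus $\epsilon_{bay}\ge\tau$ implies $b\le\log(1/(2\tau))$.

The *independent heteroskedastic Gaussian model* is the model in which $\Sigma_0$ and $\Sigma_1$ are diagonal and all $4p$ means and variances are unknown. Each gene then follows the univariate model of [4].

## 3 Criterion for Performance of Error Estimation

Let $\mathrm{RMS}[\hat\epsilon]=\sqrt{E[(\hat\epsilon-\epsilon)^2]}$. For a class of rules and a class of populations, define

$$\kappa=\sup_{\text{rules}}\ \inf_{\hat\epsilon}\ \sup_{\text{populations}}\mathrm{RMS}[\hat\epsilon].\tag{3}$$

This is the best guarantee that can be given for every rule in the class, when the estimator knows the rule but not the populations. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants unless stated otherwise. The letters $c,C$ denote positive constants that may change from line to line.

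The benchmark for one-gene rules is the plug-in estimator, which evaluates (1) under Gaussian distributions fitted to the selected gene. A union bound applied to (18) in the Appendix gives, for any covariance matrices,

$$\mathrm{RMS}^2\lesssim\log(2p)/n.\tag{4}$$

This estimator does deteriorate with $p$, and so does resubstitution. Among sufficiently many independent uninformative genes, some gene will separate the sample almost perfectly, although its actual error is $1/2$.

## 4 The Confirmation Error Estimator

Our estimator tests each selected gene, allowing for the selection, and treats the genes that fail as uninformative.

Fix a gene. Let $\bar x_i$ and $v_i$ be its sample mean and maximum-likelihood variance in class $i$. Let $m$ and $s^2$ be the same statistics for all $2n$ values together. Put

$$t_1=\frac{\bar x_1-\bar x_0}{2s},\quad t_2=\frac{v_1-v_0}{2s^2},\quad R=\frac{|t_2|+\sqrt{t_2^2+4t_1^2}}2,\quad \omega=\frac{(t_1,t_2)}R.\tag{5}$$

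Almost surely $0<R<1$ and $\omega_1^2+|\omega_2|=1$. The number $R$ is the size of the observed class difference and $\omega$ is its direction. If the gene has the same distribution in both classes, then the density and upper tail of $R$ given $\omega$ are

$$q(r)\propto r\big[(1-r^2)(1-\omega_1^4r^2)\big]^{(n-3)/2},\qquad Q(r)=\int_r^1q(u)\,du.\tag{6}$$

Let $S(r)$ be the sample obtained by replacing $(t_1,t_2)$ with $r\omega$. The quantities $m$ and $s$, the within-class standardized residuals, and all other genes are kept fixed. For a tuning parameter $\rho\in[2/\sqrt n,1/2]$, define

$$\pi=\int_\rho^1 I_{\{\text{the rule selects this gene on }S(r)\}}\,q(r)\,dr.\tag{7}$$

The gene is *confirmed* if

$$R\ge\rho\quad\text{and}\quad Q(R)\le(\rho/R)^2\,\pi.\tag{8}$$

In words, its $p$-value must be small compared with the chance that an uninformative gene in its place would be selected with $R\ge\rho$. The conditioning on nuisance statistics and on a direction is taken from selective inference [13,14].

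A confirmed gene is assigned the distribution $\tilde P_i=N(\bar x_i,v_i)$ in class $i$. Any other selected gene is assigned $\tilde P_0=\tilde P_1=N(m,s^2)$. The *confirmation error estimator* $\hat\epsilon^c$ is (1) evaluated under the products of these distributions.

**Theorem 1** *Under the independent heteroskedastic Gaussian model with $b\le B$, consider a $k$-gene rule for which either (a) $k=1$, or (b) the selection is unit-free. For every $p$,*

$$\mathrm{RMS}[\hat\epsilon^c]^2\lesssim k\rho^2+\frac{B}{\rho\sqrt n}.\tag{9}$$

*If $\rho$ is the point of $[2/\sqrt n,1/2]$ nearest to $(B/(k\sqrt n))^{1/3}$, then*

$$\mathrm{RMS}[\hat\epsilon^c]^2\lesssim\frac kn+\Big(\frac{kB^2}{n}\Big)^{1/3}.\tag{10}$$

**Proof.** See the Appendix.

The first term of (9) pays for weak genes, of which there may be any number. The second reflects the main fact in the proof: under any selection procedure, a strong gene is selected but left unconfirmed with probability $O(1/(\rho\sqrt n))$.

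## 5 Optimal RMS for Single-Gene Classifiers

For one gene, the better of (4) and (10) cannot be improved.

**Theorem 2** *Under the independent heteroskedastic Gaussian model with $b\le B$, where $B\ge1/n$, the class of all one-gene rules satisfies*

$$\kappa^2\asymp\min\Big\{1,\ \frac{\log(2p)}n,\ \Big(\frac{B^2}{n}\Big)^{1/3}\Big\}.\tag{11}$$

*The lower bound holds even when $\Sigma_0=\Sigma_1=I$ is known, for a translation-equivariant rule that applies univariate LDA to the selected gene.*

**Proof.** See the Appendix.

In particular, the RMS for one-gene rules can be made to vanish uniformly in $p$ if and only if $B=o(\sqrt n)$.

## 6 Correlated Genes

With known covariance matrices, the restriction to a few genes can be dropped.

**Theorem 3** *Suppose that $\Sigma_0$ and $\Sigma_1$ are known, the means are unknown, and $b\le B$ for a given $B\ge1$. For every $p$ and every translation-equivariant classification rule, there is an estimator $\hat\epsilon^s$ that runs the rule on at most $\sqrt n+1$ samples and satisfies*

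$$\mathrm{RMS}[\hat\epsilon^s]\lesssim B^{3/8}n^{-1/8}.\tag{12}$$

**Proof.** See the Appendix, where the estimator is constructed.

The estimator replaces a few observations with artificial ones and restores them one at a time. Each restored point first tests the current classifier and corrects a working model of the data. Testing before training is the idea of progressive validation [16], and the correction and its relative-entropy analysis are those of exponentiated-gradient learning [17]. That a few artificial points can hide in a real sample is the principle of sample amplification [18].

Some knowledge of the correlations is necessary.

**Theorem 4** *Fix $B>0$ and let the means and covariance matrices be unknown, with $b\le B$. The class of all one-gene rules satisfies*

$$\kappa^2\asymp\min\{1,\ \log(2p)/n\},\tag{13}$$

*with constants depending only on $B$. The lower bound holds with $\Sigma_0=\Sigma_1$, for a rule that applies univariate LDA to the selected gene.*

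**Proof.** See the Appendix.

## 7 RMS Bounds and Sample Size

Fix $\tau\in(0,1/2)$ and assume $\epsilon_{bay}\ge\tau$. The upper bounds apply by (2). The lower bounds use homoskedastic populations, for which $\epsilon_{bay}=\Phi(-\sqrt{2b})$, where $\Phi$ is the standard normal distribution function. They therefore apply with $B=\Phi^{-1}(\tau)^2/2$. Table 1 collects the results.

**Table 1.** Order of $\kappa$ when $\epsilon_{bay}\ge\tau$, for large $n$, with constants depending on $\tau$.

| Covariance matrices | Rules | $\kappa$ |
|---|---|---|
| Diagonal, unknown | One gene, any selection | $\asymp\min\{\sqrt{\log(2p)/n},\,n^{-1/6}\}$ |
| Diagonal, unknown | $k$ genes, unit-free selection | $\lesssim(k/n)^{1/6}$ |
| Known | Translation-equivariant | $\lesssim n^{-1/8}$ |
| Unknown | One gene, any selection | $\asymp\min\{\sqrt{\log(2p)/n},\,1\}$ |

Guaranteeing a small RMS $\delta$ for every one-gene rule thus takes order $\min\{\delta^{-2}\log(2p),\,\delta^{-6}\}$ points per class with independent genes. With unknown correlations it takes order $\delta^{-2}\log(2p)$.

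The Bayes error plays the opposite role from the one it has for a fixed gene. In [4] the RMS is observed to increase with the Bayes error. Under arbitrary selection, the difficulty comes from a small Bayes error, which allows many informative genes to sit at the limit of detection.

### 7.1 Implications for gene-expression classification

The $t$-test, the Shapiro–Wilk test and the $F$-test are all unit-free. Under independence, Theorem 1 therefore covers a screen of the kind used in [4], capped at $k$ genes and followed by any classifier. Computing the estimator requires one univariate integral (7) for each selected gene, and the screening procedure must be specified well enough to be rerun.

Two cautions apply. We have not evaluated the constants, so Table 1 gives orders and not numerical sample sizes. Also, expression levels are usually correlated, and Theorem 4 shows that the independence assumption cannot simply be removed.

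## 8 Conclusion

With independent genes or known covariances, a Gaussian model whose Bayes error is bounded below gives training-data error estimation a dimension-free guarantee over broad classes of rules. For one-gene rules we have found the optimal order, both under independence and under unknown correlations.

Two gaps remain. For all translation-equivariant rules with known covariances, the optimal dimension-free order lies between $n^{-1/6}$ and $n^{-1/8}$, and we have not determined it. Nor have we shown that (10) is optimal for unit-free $k$-gene rules.

## Appendix

## 9 Proof of Theorem 1

Put $\lambda=n\rho^2\ge4$. Fix a gene, with class distributions $P_0,P_1$, and condition on all other genes. By independence, this does not change its distribution. Let $A$ be the event that it is selected and $\mathcal C$ the event (8).

*Step 1: the conditional distribution of $R$.* The standardized residuals are independent of $(\bar x_0,\bar x_1,v_0,v_1)$. The density of this vector is $(v_0v_1)^{(n-3)/2}$ times the exponential of an affine function of the $\bar x_i$ and $v_i+\bar x_i^2$. With the upper sign for class 0,

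$$\bar x_i=m\mp st_1,\qquad v_i=s^2(1-t_1^2\mp t_2).$$

The Jacobian of this substitution depends only on $s$. For fixed $(m,s)$, both $\bar x_i$ and $v_i+\bar x_i^2$ are affine in $(t_1,t_2)$. At $(t_1,t_2)=r\omega$ we have $v_0v_1=s^4(1-r^2)(1-\omega_1^4r^2)$, and the area element contributes a factor $r$.

Let $\mathcal F$ be generated by $m,s,\omega$ and the residuals. It follows that, given $\mathcal F$, the density of $R$ is

$$q_\gamma(r)\propto q(r)e^{\gamma r}$$

for some $\mathcal F$-measurable $\gamma$. If $P_0=P_1$, the exponential factor depends only on $(m,s)$, so $\gamma=0$. The number $\pi$ is also $\mathcal F$-measurable.

Since $1-\omega_1^4r^2$ is nonincreasing, integration of (6) gives

$$\frac{q(r)}{Q(r)}\ge\frac{(n-1)r}{1-r^2},\qquad \frac{Q(u)}{Q(r)}\le e^{-(n-1)(u^2-r^2)/2}\quad(u\ge r).\tag{14}$$

Next let $\rho\le r<1$ and $w=(1-r)/\sqrt n$, so that $w\le\min\{r,1-r\}/2$. For $|u-r|\le w$,

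$$-(\log q_\gamma)''(u)\le\frac1{u^2}+\frac{2n}{(1-u)^2}\le\frac9{w^2}.$$

By the inequality of arithmetic and geometric means, $q_\gamma(r+y)+q_\gamma(r-y)\ge2e^{-9/2}q_\gamma(r)$ for $0\le y\le w$. Integrating over $y$ and using (14), we obtain, for every $\gamma$,

$$q_\gamma(r)\lesssim\frac{\sqrt n}{1-r}\lesssim\frac1{r\sqrt n}\,\frac{q(r)}{Q(r)}.\tag{15}$$

*Step 2: two properties of the test.* We show that

$$E[R^2I_{\mathcal C}]\le2\rho^2P(A,\,R\ge\rho)\quad\text{if }P_0=P_1,\tag{16}$$

$$P(A\cap\mathcal C^c,\,R\ge\rho)\lesssim\lambda^{-1/2}\quad\text{for all }P_0,P_1.\tag{17}$$

Condition on $\mathcal F$. Both left sides vanish if $\pi=0$, so let $\pi>0$. We have $(n-1)\rho^2>3$, so (14) shows that $r^2Q(r)$ decreases strictly to zero on $[\rho,1]$. Also $\pi\le Q(\rho)$. Hence there is a unique $r_*\in[\rho,1)$ with $r_*^2Q(r_*)=\rho^2\pi$, and $\mathcal C=\{R\ge r_*\}$. Integration by parts and (14) give

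$$\int_{r_*}^1r^2q(r)\,dr\le\Big(r_*^2+\frac2{n-1}\Big)Q(r_*)\le2\rho^2\pi,$$

which proves (16).

If $\gamma<0$, the probability in (17) is at most $Q(\rho)\le e^{-c\lambda}$. Let $\gamma\ge0$. The event in (17) corresponds to a subset of $[\rho,r_*)$ with $q$-probability at most $\pi$. Let $r_1$ be the smallest point of $[\rho,r_*]$ with $Q(r_1)-Q(r_*)\le\pi$. Because $q_\gamma/q$ is nondecreasing, no such subset has larger $q_\gamma$-probability than $[r_1,r_*]$.

Put $z=r_*/\rho\ge1$. Then $Q(r_1)/Q(r_*)\le1+z^2$, and (14) gives

$$r_*^2-r_1^2\le\frac{2z^2}{n-1}\le\frac23r_*^2.$$

Thus $r_1\ge r_*/2$. By (15),

$$\int_{r_1}^{r_*}q_\gamma\lesssim\frac1{r_*\sqrt n}\log\frac{Q(r_1)}{Q(r_*)}\le\frac{\log(1+z^2)}{z\sqrt\lambda}\lesssim\frac1{\sqrt\lambda},$$

which proves (17).

*Step 3: reduction to one gene.* Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. The Hellinger distance $H$ dominates total variation, and $H^2$ is subadditive over products. Its explicit formula for Gaussians gives

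$$H\big(N(\mu,\sigma^2),N(\mu',\sigma'^2)\big)\asymp\min\big\{1,\ |\mu-\mu'|/\sigma+|\sigma'^2/\sigma^2-1|\big\}.$$

Write $\hat P_i=N(\bar x_i,v_i)$ and $\bar P=N(m,s^2)$, and put

$$h=H(P_0,P_1),\qquad d=H(\hat P_0,P_0)+H(\hat P_1,P_1),\qquad \bar d=H(\bar P,P_0).$$

Since $d$ is bounded, normal and chi-squared tail bounds give

$$P(d>u)\lesssim e^{-cnu^2}\quad(u>0).\tag{18}$$

Also $R\asymp|t_1|+|t_2|$, so $H(\hat P_i,\bar P)\lesssim R\lesssim H(\hat P_0,\hat P_1)$. By the triangle inequality,

$$R+\bar d\lesssim h+d,\qquad h\lesssim R+d.\tag{19}$$

Define the loss of the gene as $\ell=(\hat\epsilon^c-\epsilon)^2$ in case (a), and as $\ell=\sum_iH^2(\tilde P_i,P_i)$ in case (b). In both cases $(\hat\epsilon^c-\epsilon)^2\lesssim\sum_{\text{genes}}\ell I_A$. On $A$ we have the two bounds

$$\ell\lesssim d^2+h^2I_{\mathcal C^c},\qquad \ell\lesssim R^2I_{\mathcal C}+h^2+\bar d^2.\tag{20}$$

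In case (a) the term $\bar d^2$ can be omitted, because $|\epsilon-\frac12|\le h/2$ and $|\hat\epsilon^c-\frac12|\lesssim RI_{\mathcal C}$.

We will prove

$$E[\ell I_A]\lesssim\rho^2P(A)+h^2/\sqrt\lambda.\tag{21}$$

Average this over the other genes and sum. The selection probabilities add up to at most $k$, and the values $h^2$ add up to at most $2B$. This gives (9). The bound (10) follows by substitution, and is trivial if $(B/(k\sqrt n))^{1/3}>1/2$.

*Step 4: genes with $h>c_0\rho$.* The absolute constant $c_0$ is chosen in Step 5. By (18),

$$E[d^2I_A]\lesssim\rho^2P(A)+\rho^2e^{-c\lambda}\lesssim\rho^2P(A)+h^2/\sqrt\lambda.$$

By (19), there is a constant $C_0$ such that $h>C_0\rho$ and $R<\rho$ together imply $d>\rho$. If $h>C_0\rho$, then (17) and (18) give $P(A\cap\mathcal C^c)\lesssim\lambda^{-1/2}$. If $h\le C_0\rho$, then $h^2P(A\cap\mathcal C^c)\lesssim\rho^2P(A)$. In either case the first bound in (20) gives (21).

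*Step 5: genes with $h\le c_0\rho$.* We compare the gene with an uninformative one. Join $P_0$ to $P_1$ by the path $P_t=N(\mu+t\sigma\alpha,\sigma^2e^{2t\beta})$, $0\le t\le1$. For small $c_0$ we have $|\alpha|+|\beta|\lesssim h$ and $H(P_0,P_t)\lesssim h$.

Let $g_t$ and $E_t$ denote the density and expectation for a sample with class distributions $P_0$ and $P_t$. Thus $E_1=E$. Under $g_t$, the score $\partial_t\log g_t$ is a sum of $n$ independent terms $\alpha e^{-t\beta}\xi+\beta(\xi^2-1)$, with $\xi$ standard normal. Its $L^4$ norm is therefore $O(h\sqrt n)$.

Put $N=R+\bar d$. By (19), $N\le C(h+d_t)$, where $d_t$ is the quantity $d$ for the pair $P_0,P_t$. Choose $c_0\le1/(2C)$, so that $N\ge\rho$ implies $N\le2Cd_t$. Then (18) gives $E_t[N^4I_{\{N\ge\rho\}}]\lesssim\rho^4e^{-c\lambda}$. Two applications of the Cauchy–Schwarz inequality yield

$$\begin{aligned}\Delta&:=\int_{\{N\ge\rho\}}N^2(\sqrt{g_1}-\sqrt{g_0})^2\le\frac14\int_0^1E_t\big[(\partial_t\log g_t)^2N^2I_{\{N\ge\rho\}}\big]dt\\&\lesssim nh^2\rho^2e^{-c\lambda}\lesssim h^2/\sqrt\lambda.\end{aligned}$$

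Since $g_1\le2g_0+2(\sqrt{g_1}-\sqrt{g_0})^2$, and symmetrically, every statistic $0\le\varphi\le N^2I_{\{N\ge\rho\}}$ satisfies

$$E_1\varphi\le2E_0\varphi+2\Delta,\qquad E_0\varphi\le2E_1\varphi+2\Delta.\tag{22}$$

Apply the first inequality to $R^2I_{\mathcal C}$, then (16), and then the second inequality to $\rho^2I_{A\cap\{R\ge\rho\}}$. The result is

$$E_1[R^2I_{\mathcal C}]\lesssim\rho^2P(A)+\Delta.$$

With the second bound in (20), this proves (21) in case (a).

In case (b), $A$ depends only on the gene's values standardized by $m$ and $s$. Under $g_0$ it is therefore independent of $(m,s)$, and hence of $\bar d$. Also $E_0I_A\le2P(A)+2nh^2$. Applying (22) to $\bar d^2I_{A\cap\{\bar d\ge\rho\}}$ gives

$$E_1[\bar d^2I_A]\lesssim\rho^2P(A)+\rho^2e^{-c\lambda}\big(P(A)+nh^2\big)+\Delta\lesssim\rho^2P(A)+h^2/\sqrt\lambda.$$

This proves (21) in case (b). ∎

## 10 Proof of Theorem 2

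The upper bound follows from (4), (10) and $\kappa\le1$. For the lower bound we hide one informative gene in each of several blocks, at the limit of detection. A single block is the classical problem of decoding orthogonal signals at capacity [19].

**Lemma 1** *Let $a\ge1$, $|a'-a|\le1/2$ and $M=1+\lceil1/\Phi(-a)\rceil$. Let $i_*$ be uniform on $\{1,\dots,M\}$, and let $Y_i=a'I_{\{i=i_*\}}+\xi_i$ with independent standard normal $\xi_i$. Then $M\le7ae^{a^2/2}$, and the posterior probabilities $w_i=e^{a'Y_i}/\sum_le^{a'Y_l}$ satisfy*

$$P\big(\tfrac14\le w_{i_*}\le\tfrac34\big)\gtrsim1/a.$$

**Proof.** The bound on $M$ follows from $\Phi(-a)\ge e^{-a^2/2}/(2a\sqrt{2\pi})$. Put $L=\frac1{a'}\log\sum_{i\ne i_*}e^{a'\xi_i}$. With probability at least $1-1/e$, one of these $\xi_i$ exceeds $a$, and then $L\ge a$. Moreover,

$$E\,e^{a'(L-a)}\le7ae^{(a-a')^2/2}\le8a,$$

so $P(L>a+10)\le8ae^{-5a}<0.06$. Thus $L\in[a,a+10]$ with probability at least $1/2$.

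The log-odds of $w_{i_*}$ equal $a'(a'+\xi_{i_*}-L)$, and $\xi_{i_*}$ is independent of $L$. For $L\in[a,a+10]$, they lie in $[-1,1]$ when $\xi_{i_*}$ belongs to a certain subinterval of $[-3,13]$ of length $2/a'\ge1/a$. ∎

Set

$$a^2=\min\{n/32,\ (\log p)/4,\ (nB)^{2/3}\},\tag{23}$$

and suppose first that $a\ge1$. Form $K=\lceil a\rceil$ blocks of $M$ genes. This is possible because $KM+1\le e^{4a^2}\le p$. As a prior, choose one *active* gene uniformly and independently in each block.

Let $F=-1$ in class 0 and $F=1$ in class 1, and put $r=a/\sqrt{2n}$. Every gene consists of independent standard normal noise, to which $rF$ is added if the gene is active. Then $b=Kr^2/2\le a^3/(2n)\le B$.

Let $\mathbf x_j,\mathbf F\in R^{2n}$ hold the sample values of gene $j$ and of $F$. The statistics $Y_j=\langle\mathbf x_j,\mathbf F\rangle/\|\mathbf F\|$ are sufficient. In each block they follow Lemma 1 with $a'=r\|\mathbf F\|=a$.

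The rule selects the gene $\hat\jmath$ whose posterior probability of being active is closest to $1/2$, and applies LDA to it. This rule is translation-equivariant. The blocks are independent, so the event $\mathcal E=\{1/4\le w_{\hat\jmath}\le3/4\}$ has probability at least $1-(1-c/a)^K\ge c_1$, for an absolute $c_1>0$.

If $\hat\jmath$ is inactive, then $\epsilon=1/2$. If it is active, then

$$|\epsilon-\tfrac12|=g(m_{\hat\jmath}),\qquad g(m)=\tfrac12\big[\Phi(m+r)-\Phi(m-r)\big],\tag{24}$$

where the pooled mean $m_{\hat\jmath}$ is the LDA threshold. The worst-case mean squared error of any estimator is therefore at least

$$E\,\mathrm{Var}(\epsilon\mid S)=E\big[w_{\hat\jmath}(1-w_{\hat\jmath})g(m_{\hat\jmath})^2\big]\ge\tfrac14E\big[I_{\mathcal E}I_{\{\hat\jmath\text{ active}\}}g(m_{\hat\jmath})^2\big].\tag{25}$$

The event in the last expectation has probability at least $c_1/4$. By Chebyshev's inequality, the probability that some active gene has $|m_j|>C$ is at most $K/(nC^2)$, which is below $c_1/8$ for large $C$. For $|m|\le C$ we have $g(m)\gtrsim r$. Hence (25) is $\gtrsim a^2/n$, as required.

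If $a<1$, the right side of (11) is $O(1/n)$. In that case always select the first gene, and make it active with prior probability $1/2$ and $r=1/\sqrt n$. Under either hypothesis its posterior log-odds are $N(\pm1,2)$, so $\mathcal E$ has probability bounded below. Now (25) gives the lower bound $c/n$. ∎

## 11 Proof of Theorem 3

We may assume $B^3\le n$, since otherwise the estimate $1/2$ suffices.

*Step 1: removing the common location.* Let $\Gamma=\Sigma_0+\Sigma_1$ and $\Lambda=(\Sigma_0^{-1}+\Sigma_1^{-1})^{-1}$. Transform a pair of independent points $X^0\sim\Pi_0$ and $X^1\sim\Pi_1$ invertibly into

$$U=\Gamma^{-1/2}(X^0-X^1),\qquad V=\Sigma_1\Gamma^{-1}X^0+\Sigma_0\Gamma^{-1}X^1.$$

Since $\Sigma_1\Gamma^{-1}\Sigma_0=\Sigma_0\Gamma^{-1}\Sigma_1=\Lambda$, these vectors are independent. We have $V\sim N(\nu,\Lambda)$ for some $\nu$, and $U\sim P_\theta=N(\theta,I)$, where $\|\theta\|^2\le4B$ by (2). A common translation changes only $V$.

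Pair the training points to obtain $(U_i,V_i)$, $i\le n$, and let $S^\circ=S-\bar V$. Let $\ell(u,v)\in[0,1]$ be the average loss of $\psi_{S^\circ}$ on the pair represented by $(u,v)$. By equivariance,

$$\epsilon=\iint\ell(u,v)\,P_\theta(du)\,N(\nu-\bar V,\Lambda)(dv).$$

This is a $(2\pi)^{-1/2}$-Lipschitz function of $\Lambda^{-1/2}(\nu-\bar V)$, which is $N(0,I/n)$ and independent of $S^\circ$. Define

$$f(u)=\int\ell(u,v)\,N\big(0,(1+1/n)\Lambda\big)(dv),$$

and write $Pf=\int f\,dP$. Then $E[\epsilon\mid S^\circ]=P_\theta f$, and the Gaussian Poincaré inequality gives

$$E(\epsilon-P_\theta f)^2\le1/(2\pi n).\tag{26}$$

The sample $S^\circ$ is determined by $T=\sum_iU_i$ and the residuals $\zeta=(U_i-\bar U,V_i-\bar V)_{i\le n}$. These residuals are independent of $T$ and have a known distribution. We write $f=f_{T,\zeta}$. It remains to estimate $P_\theta f_{T,\zeta}$.

*Step 2: the estimator.* Put $L=\lceil\sqrt{n/B}\rceil$ and $\eta=\sqrt{B/L}$. Using fresh standard normal vectors $\xi_i$, form $Z_i=T/n+\xi_i-\bar\xi$ for $i\le n$. The $Z_i$ are independent with distribution $P_\theta$, sum to $T$, and are independent of $\zeta$.

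Draw $J$ uniformly from $\{0,\dots,L-1\}$, and draw independent artificial points $Z_1',\dots,Z_J'\sim N(0,I)$. For $0\le l\le J$, put

$$T_l=W+\sum_{i\le l}Z_i+\sum_{l<i\le J}Z_i',\qquad W=\sum_{i>J}Z_i,\qquad f_l=f_{T_l,\zeta_l}.\tag{27}$$

Here $\zeta_J=\zeta$ and the other $\zeta_l$ are fresh copies of $\zeta$. Thus $f_J=f$. Starting from $G_0=N(0,I)$, define probability distributions by

$$G_{l+1}(du)\propto\exp\big\{\eta\,[f_l(Z_{l+1})-G_lf_l]\,f_l(u)\big\}\,G_l(du),\qquad l<J.\tag{28}$$

The estimator is $\hat\epsilon^s=G_Jf_J$.

*Step 3: one update.* Write $E_J$ for expectation when $J\le L$ is fixed. Let $D_l$ be the Kullback–Leibler divergence $D(P_\theta\|G_l)$, and let $y_l=G_lf_l-P_\theta f_l$. Then $D_0=\|\theta\|^2/2\le2B$.

Hoeffding's lemma states that $\log\int e^{tf}dG\le tGf+t^2/8$ for $0\le f\le1$. Applied to (28), it gives

$$D_{l+1}\le D_l-\eta y_l^2+\eta y_l\big[f_l(Z_{l+1})-P_\theta f_l\big]+\eta^2/8.\tag{29}$$

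The point $Z_{l+1}$ is independent of everything used to form $G_l$ and $f_0,\dots,f_l$. The terms containing it are therefore martingale differences, with variance at most $\eta^2/4$. Summing (29) and using $D_J\ge0$, we get

$$(E_JD_J^2)^{1/2}\le2B+L\eta^2/8+\eta\sqrt L/2\lesssim B.\tag{30}$$

*Step 4: comparing consecutive values of $J$.* Let $J<L$. In the construction of length $J+1$, stages $0,\dots,J$ have the form (27), with $W$ replaced by $\sum_{i>J+1}Z_i+Z_{J+1}'$. The only change from the construction of length $J$ is therefore that $W$ has distribution $N((n-J-1)\theta,(n-J)I)$ instead of $N((n-J)\theta,(n-J)I)$. The chi-squared divergence between these is

$$e^{\|\theta\|^2/(n-J)}-1\lesssim B/n.$$

Apply (29) at $l=J$, and then change the measure using the Cauchy–Schwarz inequality and (30):

$$\begin{aligned}E_{J+1}D_{J+1}&\le E_{J+1}[D_J-\eta y_J^2]+\eta^2/8\\&\le E_JD_J-\eta E_Jy_J^2+\eta^2/8+CB\sqrt{B/n}.\end{aligned}$$

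Summing over $J=0,\dots,L-1$ gives

$$E(\hat\epsilon^s-P_\theta f)^2=\frac1L\sum_{J<L}E_Jy_J^2\le\frac{2B}{\eta L}+\frac\eta8+\frac{CB}\eta\sqrt{\frac Bn}\lesssim B^{3/4}n^{-1/4}.$$

Together with (26), this proves (12). ∎

## 12 Proof of Theorem 4

The upper bound is (4). For the lower bound, we modify the construction of Section 10 so that adding active genes does not increase $b$. Constants may now depend on $B$.

Let $\beta=\min\{1,\sqrt{2B}\}$, and omit the last term from the minimum in (23). Suppose that $a\ge1$. Let $F$ be $N(-\beta,1)$ in class 0 and $N(\beta,1)$ in class 1, and record it as a gene outside the blocks. As before, the other genes are independent noise, with $rF$ added to the active ones. Now take

$$r=a/\sqrt{2n(1+\beta^2)}\le1/8.$$

The populations are Gaussian with a common covariance matrix. Given $F$, the other genes do not depend on the class, so $b=\beta^2/2\le B$.

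We have $E\|\mathbf F\|^2=a^2/r^2$, and $\mathrm{Var}\|\mathbf F\|\le1$ by the Gaussian Poincaré inequality. Hence $E(\|\mathbf F\|-a/r)^2\le2$. With probability at least $7/8$, the amplitude $a'=r\|\mathbf F\|$ therefore satisfies $|a'-a|\le4r\le1/2$.

Given $\mathbf F$, the blocks are independent and Lemma 1 applies on this event. Selecting the gene with posterior probability closest to $1/2$ again gives $P(\mathcal E)\ge c_1$. In (24), the function $g$ becomes

$$g(m)=\frac12\Big[\Phi\Big(\frac{m+r\beta}{\sqrt{1+r^2}}\Big)-\Phi\Big(\frac{m-r\beta}{\sqrt{1+r^2}}\Big)\Big].$$

The pooled mean of an active gene is centered and has variance at most $1/n$. The argument following (25) thus gives a mean squared error $\gtrsim r^2\beta^2\gtrsim a^2/n$.

If $a<1$, use the single-gene construction at the end of Section 10 with $r=\beta/\sqrt n$. Its posterior log-odds are $N(\pm\beta^2,2\beta^2)$, and (25) again gives the lower bound $c/n$. ∎

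## References

[1] S. John, "Errors in discrimination," *Annals of Mathematical Statistics*, vol. 32, pp. 1125–1144, 1961.

[2] M. Hills, "Allocation rules and their error rates," *Journal of the Royal Statistical Society, Series B*, vol. 28, pp. 1–31, 1966.

[3] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Analytic study of performance of error estimators for linear discriminant analysis," *IEEE Transactions on Signal Processing*, vol. 59, pp. 4238–4255, 2011.

[4] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Exact representation of the second-order moments for resubstitution and leave-one-out error estimation for linear discriminant analysis in the univariate heteroskedastic Gaussian model," *Pattern Recognition*, vol. 45, pp. 908–917, 2012.

[5] C. Ambroise and G. J. McLachlan, "Selection bias in gene extraction on the basis of microarray gene-expression data," *Proceedings of the National Academy of Sciences*, vol. 99, pp. 6562–6566, 2002.

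[6] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

[7] O. Bousquet and A. Elisseeff, "Stability and generalization," *Journal of Machine Learning Research*, vol. 2, pp. 499–526, 2002.

[8] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Transactions on Information Theory*, vol. 66, pp. 302–323, 2020.

[9] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger, "Fantastic generalization measures are nowhere to be found," arXiv:2309.13658, 2023.

[10] Y. Luo and R. F. Barber, "The limits of assumption-free tests for algorithm performance," arXiv:2402.07388, 2024.

[11] M. J. Wainwright, "Wild refitting for black box prediction," arXiv:2506.21460, 2025.

[12] H. Sackrowitz and E. Samuel-Cahn, "Evaluating the chosen population: a Bayes and minimax approach," in *Adaptive Statistical Procedures and Related Topics*. Institute of Mathematical Statistics, 1986.

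[13] W. Fithian, D. Sun, and J. Taylor, "Optimal inference after model selection," arXiv:1410.2597, 2014.

[14] F. Yang, R. F. Barber, P. Jain, and J. Lafferty, "Selective inference for group-sparse linear models," in *Advances in Neural Information Processing Systems*, 2016.

[15] D. Kivaranovic and H. Leeb, "On the length of post-model-selection confidence intervals conditional on polyhedral constraints," *Journal of the American Statistical Association*, vol. 116, pp. 845–857, 2021.

[16] A. Blum, A. Kalai, and J. Langford, "Beating the hold-out: bounds for K-fold and progressive cross-validation," in *Proceedings of the Conference on Computational Learning Theory*, 1999.

[17] J. Kivinen and M. K. Warmuth, "Exponentiated gradient versus gradient descent for linear predictors," *Information and Computation*, vol. 132, pp. 1–63, 1997.

[18] B. Axelrod, S. Garg, V. Sharan, and G. Valiant, "Sample amplification: increasing dataset size even when learning is impossible," in *Proceedings of the International Conference on Machine Learning*, 2020.

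[19] R. G. Gallager, *Information Theory and Reliable Communication*. New York: Wiley, 1968.
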